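# Minimax Guarantees for Every Episode in Goal-Oriented Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic shortest path (SSP) problem, an agent pays costs until it reaches a goal. Existing learning guarantees for this setting, starting with that of UC-SSP, bound the total cost of $K$ episodes. They allow individual episodes to be very poor, however late they occur. In this paper, we bound each episode separately, under the assumptions of UC-SSP. We introduce EW-SSP and prove that, with high probability and for all $k$ at once, its expected cost in episode $k$ given the past exceeds the optimum by
$$\widetilde O\Big(\sqrt{V_\star B_\star SA/k}+B_\star S^2A/k\Big).$$
Here $S$ and $A$ count states and actions, $V_\star$ is the optimal cost from the start, and $B_\star$ is the largest optimal cost from any state. Neither value is known to the agent. Summing over episodes gives the best published regret bound. We also show that the worst-case coefficients of both terms are optimal up to logarithms, so the quadratic dependence on $S$ is necessary, and that deterministic learners must pay $\Omega(B_\star S^2A^2/k)$. EW-SSP takes exponential time. A polynomial-time variant keeps the leading term and loses a factor $A$ in the second.

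## 1. Introduction

We study an agent that repeatedly travels to a goal in an unknown Markov decision process (MDP) and wants each trip to be cheap. An episode lasts until the goal is reached, so a poor decision can make it arbitrarily expensive. This is the online stochastic shortest path (SSP) problem.

Tarbouriech et al. (2020) gave the first no-regret algorithm for general SSPs. For costs in $[c_{\min},c_{\max}]$ and SSP-diameter $D$, their main theorem bounds the regret of UC-SSP by
$$\widetilde O\Big(c_{\max}DS\sqrt{\tfrac{c_{\max}}{c_{\min}}ADK}+c_{\max}S^2AD^2\Big).\tag{1}$$
Cohen et al. (2020) improved the leading term and proved the lower bound $\Omega(B_\star\sqrt{SAK})$. It was matched by Cohen et al. (2021), Tarbouriech et al. (2021) and Chen et al. (2021). The best published bound without prior knowledge, due to Dann et al. (2023), is
$$\widetilde O\big(\sqrt{V_\star B_\star SAK}+B_\star S^2A\big).\tag{2}$$
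Recent work on posterior sampling has the same additive term (Xu et al., 2026). All these bounds concern a sum. They permit infinitely many episodes whose expected cost is far from optimal.

Stronger criteria have been studied when the horizon is fixed. Uniform-PAC bounds limit the number of poor episodes (Dann et al., 2017), and policy certificates announce them in advance (Dann et al., 2019). Conservative exploration keeps every episode competitive with a given baseline (Li et al., 2023). Closest to our work, Liu et al. (2024) introduced uniform last-iterate guarantees, which bound the suboptimality of episode $k$ by a vanishing function of $k$. They obtained the rate $\widetilde O(k^{-1/2})$ in bandits and finite-horizon MDPs, and showed that standard optimistic algorithms do not attain it. We know of no such result for SSP.

Three obstacles separate SSP from the finite-horizon case. **1)** A policy that has always worked may enter, with small probability, a region that it never leaves. Identifying a good stationary policy online can in fact take exponentially many samples (Chen et al., 2023). The agent must therefore be able to learn within an episode. **2)** Such learning may cost $B_\star SA$, far more than a normal episode, so every change of behavior carries a large risk. **3)** The size of this risk depends on states that the agent may never have seen.

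Our contributions are as follows. **1)** We introduce EW-SSP (episode-wise SSP), whose suboptimality in every episode $k$ is at most the bound (2) at $K=k$ divided by $k$, up to logarithms (Sect. 4). This strengthens both (1) and (2) with no additional assumption. **2)** We prove that both coefficients are optimal (Sect. 5). Tarbouriech et al. (2021) conjectured that the additive term of the regret can be lowered to $B_\star SA$. Our lower bound shows that the episode-wise analogue is false. **3)** We prove that randomization is necessary for this rate. **4)** We give a polynomial-time variant with the optimal leading term.

## 2. Stochastic Shortest Path (SSP)

An SSP has a set $\mathcal S$ of $S$ non-goal states, a start $s_0\in\mathcal S$, an absorbing cost-free goal $\bar s$, and $A\ge2$ actions. Each state-action pair $i=(s,a)$ has a known deterministic cost $c_i$ and an unknown distribution $p_i$ over $\mathcal S\cup\{\bar s\}$. We write $p_if$ and $\mathbb V_i(f)$ for the mean and variance of $f$ under $p_i$. All value functions vanish at $\bar s$. We keep the two assumptions of Tarbouriech et al. (2020).

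**Assumption 1.** All costs lie in $[c_{\min},c_{\max}]$, with $c_{\min}>0$.

**Assumption 2.** The SSP-diameter $D$, the maximum over states of the minimal expected time to reach $\bar s$, is finite.

Under these assumptions, some stationary deterministic policy is optimal and reaches $\bar s$ almost surely, and its value satisfies $V^\star(s)=\min_a\{c_{s,a}+p_{s,a}V^\star\}$ (Bertsekas and Tsitsiklis, 1991). We set $V_\star:=V^\star(s_0)$ and $B_\star:=\max_sV^\star(s)$, so that $V_\star\le B_\star\le c_{\max}D$.

We call $V$ a *subsolution* if $V(s)\le c_{s,a}+p_{s,a}V$ for all $(s,a)$. Unrolling along the optimal policy shows that every subsolution satisfies $V\le V^\star$.

We rescale costs so that $c_{\min}=1$. The notation $\widetilde O$ hides a polynomial in the logarithms of $S$, $A$, $B_\star/c_{\min}$, $1/\delta$ and the episode index. We write $m^+:=\max\{1,m\}$ and $(x)_+:=\max\{0,x\}$.

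**Learning problem.** Each episode runs from $s_0$ to $\bar s$. Let $C_k$ be the cost of episode $k$, and let $\mathcal F_{k-1}$ contain all observations and random choices that precede it. The *gap* of episode $k$ and the regret of an algorithm $\mathfrak A$ are
$$\Delta_k:=\mathbb E[C_k\mid\mathcal F_{k-1}]-V_\star\ge0,\qquad \Delta(\mathfrak A,K):=\sum_{k\le K}(C_k-V_\star).$$
The expectation covers the transitions and the learner's random choices in episode $k$. It includes rare outcomes, so any positive probability of never reaching the goal gives $\Delta_k=\infty$.

**Definition 1.** An algorithm has *episode-wise guarantee* $F$ at level $\delta$ if $\mathbb P(\forall k\ge1:\Delta_k\le F(k))\ge1-\delta$.

This adapts the criterion of Liu et al. (2024) to randomized, history-dependent behavior within an episode.

**A scale-free confidence bound.** For $X_1,\dots,X_m\ge0$ and $\iota>0$, define
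$$\mathrm{lcb}_\iota(X_1,\dots,X_m):=\sup_{z\ge0}\Big\{e^{-\iota/m}\prod_{l\le m}(z+X_l)^{1/m}-z\Big\},$$
with value $0$ if $m=0$. This quantity is nonnegative and nondecreasing in each $X_l$, and it needs no bound on the range. It is a dual form of the index of Honda and Takemura (2010). Part (a) below is known (see e.g., Agrawal et al., 2021).

**Lemma 1.** Let $X_1,\dots,X_m\ge0$ be i.i.d. with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu,\hat\sigma^2$ be the mean and variance of their empirical distribution.

(a) $\mathbb P(\mathrm{lcb}_\iota>\mu)\le(m+1)e^{-\iota}$.

(b) For fixed $z>0$, with probability at least $1-e^{-\iota}$, $\mathrm{lcb}_\iota\ge\mu-\sigma^2/z-2(z+\mu)\iota/m$.

(c) For all $z>0$, $\mathrm{lcb}_\iota\ge\hat\mu-\hat\sigma^2/z-(z+\hat\mu)\iota/m$.

## 3. A Single Episode

We first treat a learner that has no data and only wants to reach the goal once. The resulting procedure will be the last resort of EW-SSP.

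Let $T=2^h$ with $h\ge1$. A dyadic interval $I=[t_0,t_1)\subsetneq[0,T)$ is a *left interval* if it is the left half of its parent. We denote the right half by $I^+$. The set $\mathcal D(t):=\{I\text{ left}:t\in I^+\}$ partitions $[0,t)$ into at most $h$ intervals.

> **Algorithm 1: Walk$(T)$.** Start from any state with $V_0=0$ and $\iota=\log(12T^4)$. Write $W_I:=V_{t_1}-V_{t_0}$. At time $t=0,1,\dots$, in state $s_t$:
>
> 1. For each action $a$, set
> $$Q_t(a):=c_{s_t,a}+\sum_{I=[t_0,t_1)\in\mathcal D(t)}\mathrm{lcb}_\iota\big(W_I(s_{t'+1}):t_1\le t'<t,\ (s_{t'},a_{t'})=(s_t,a)\big).$$
> 2. Play $a_t\in\arg\min_aQ_t(a)$.
> 3. Set $V_{t+1}(s_t):=\max\{V_t(s_t),Q_t(a_t)\}$, and $V_{t+1}:=V_t$ elsewhere.
>
> Stop at the goal, or just before the total cost would exceed $T$.

The update follows real-time heuristic search (Korf, 1990). Each increment of the value function is evaluated only on transitions observed after that increment was fixed. This borrows from recursive variance reduction (Jin et al., 2024) and dyadic aggregation (Dwork et al., 2010).

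**Theorem 1.** There is a universal constant $C$ such that, if $2^h\ge Ch^{12}B_\star SA$, then Walk$(2^h)$ reaches the goal with probability at least $1/2$ from any state.

In episode $k$, the procedure **Escape** makes $\rho:=\lceil\log_2(16k^2/\delta)\rceil$ fresh runs of Walk$(2^h)$ for each of $h=1,2,\dots$, until the goal is reached. Let $h_\star$ be the least index from which the condition of Thm. 1 always holds. Stage $h_\star+l$ is reached with probability at most $2^{-\rho l}$. Therefore
$$\mathbb E[\text{cost of Escape}]\le3\rho2^{h_\star}=\widetilde O(B_\star SA),\tag{3}$$
and the cost itself obeys this bound with probability at least $1-\delta/(16k^2)$.

## 4. General SSP

### 4.1 The EW-SSP Algorithm

EW-SSP has two kinds of episodes. A *trial* runs a new strategy and records data. A *replay* repeats the strategy of an earlier trial and records nothing. Trials are grouped into *rounds*, within which the strategy changes little. A parameter $L$, equal to $S$ by default, controls the number of rounds.

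**Plausible policies.** Let $Y_{i,1},\dots,Y_{i,N_i}$ be the recorded next states of pair $i$. With $\iota_m:=\log(64S^2Am^2/\delta)$, set
$$\underline p_iv:=\max_{m\in\{1,2,4,\dots\},\,m\le N_i}\mathrm{lcb}_{\iota_m}\big(v(Y_{i,1}),\dots,v(Y_{i,m})\big),$$
and $\underline p_iv:=0$ if $N_i=0$. This is nondecreasing in $v$ and can only grow as data are added.

Trial $n$ belongs to *epoch* $\kappa:=\lfloor\log_2n\rfloor$ and uses accuracy $\xi:=2^{-\kappa-2}$. The algorithm maintains a function $\underline v$, initially zero. Before each trial, while some state has $\min_a\{c_{s,a}+\underline p_{s,a}\underline v\}>\underline v(s)+\xi$, it raises $\underline v(s)$ to that minimum. The loop ends because a large enough constant bounds all iterates, as $\mathrm{lcb}_\iota(x,\dots,x)=e^{-\iota/m}x$.

Let $w_\kappa$ be the value of $\underline v(s_0)$ computed for trial $2^\kappa$. We define:

- the *range* $b$, the least power of two that is at least $\max\{1,\|\underline v\|_\infty\}$;
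- the *threshold* $\theta$, the least number $w_\kappa+2^{-\kappa}(3/2)^l$, $l=0,1,\dots$, that is at least $\underline v(s_0)$.

A stationary deterministic policy $\pi$ is *plausible* if it has a *witness* $v:\mathcal S\to[0,b]$ such that
$$v(s_0)\le\theta,\qquad c_{s,\pi(s)}+\underline p_{s,\pi(s)}v\le v(s)+\xi\quad\text{for all }s\in\mathcal S.\tag{4}$$
Let $\mathcal P$ be the set of plausible policies. Before each trial it contains the greedy policy of $\underline v$. While $(\kappa,b,\theta)$ is fixed, it can only shrink. We denote by $\mathcal P_0$ its value at the start of the current round.

**Strategies.** An *attempt* runs a policy until the goal is reached or the cost of the attempt reaches $H:=10b(\kappa+3)$. It *fails* if it ends away from the goal. The strategy $\sigma_n$ of trial $n$ stores the current $(\mathcal P,\mathcal P_0,H)$ and goes through three phases, stopping at the goal:

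- ① one attempt with a policy drawn uniformly from $\mathcal P$;
- ② up to $SA$ attempts with policies drawn independently and uniformly from $\mathcal P_0$;
- ③ Escape.

Interrupted attempts followed by a recovery phase are taken from UC-SSP. In a trial, the transitions of each attempt are recorded when that attempt ends. The *uncertainty* of an attempt that visits pairs $i_1,i_2,\dots$ is
$$U:=\min\Big\{1,\sum_t1/N_{i_t}^+\Big\},$$
where the counts are those at the start of the attempt.

> **Algorithm 2: EW-SSP.** For $n=1,2,\dots$:
>
> 1. Update $\underline v$ and compute $(\kappa,b,\theta)$ and $\mathcal P$.
> 2. Open a new round, setting $\mathcal P_0:=\mathcal P$, if $n=1$ or one of the following holds:
>    - (R1) the triple $(\kappa,b,\theta)$ has changed;
>    - (R2) $|\mathcal P|<|\mathcal P_0|/2$;
>    - (R3) the uncertainties recorded in the current round sum to at least $SA/L$.
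> 3. Let $j_n\ge1$ be the rank of trial $n$ in its round, and set $q_n:=\min\{1,Lj_n/n\}$.
> 4. With probability $q_n$, run $\sigma_n$ as a trial in the next episode. Otherwise, replay a uniformly drawn member of $\sigma_1,\dots,\sigma_{n-1}$ and repeat this step.

Mixing an exploratory policy with a safe one is also used by Li et al. (2023). Here the safe behavior is built by the learner, and the mixing weight does not involve the unknown scale $B_\star$.

**The polynomial-time variant.** This variant takes $L=SA$. It replaces both $\mathcal P$ and $\mathcal P_0$ by the single greedy policy at the start of the round. It replaces (R2) by the condition that some $N_i$ has reached a new power of two during the round. Until then, $\underline p$ is unchanged and that policy stays plausible.

### 4.2 Analysis of EW-SSP

**Theorem 2.** Under Asm. 1 and 2, with probability at least $1-\delta$, EW-SSP satisfies, for all $k\ge1$,
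$$\Delta_k=\widetilde O\left(\sqrt{\frac{V_\star B_\star SA}{k}}+\frac{B_\star S^2A}{k}\right).$$
The polynomial-time variant satisfies the same bound with $S^2A^2$ in place of $S^2A$.

**Corollary 1.** With probability at least $1-2\delta$, for all $K\ge1$,
$$\Delta(\text{EW-SSP},K)=\widetilde O\big(\sqrt{V_\star B_\star SAK}+B_\star S^2A\big).$$

**Comparison with regret bounds.** Since $B_\star\le c_{\max}D$, Cor. 1 improves the two terms of (1) by factors of at least $\sqrt{SDc_{\max}/c_{\min}}$ and $D$. It matches (2), with higher powers of the logarithms. The advance over (2) is that the guarantee holds for each episode.

**Sample complexity.** For all $\epsilon>0$ at once, every episode after the first $\widetilde O(V_\star B_\star SA/\epsilon^2+B_\star S^2A/\epsilon)$ has gap at most $\epsilon$. This is compatible with the exponential lower bound of Chen et al. (2023), because our strategies are history-dependent.

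**Computation.** We know of no way to sample from $\mathcal P$ in polynomial time. The variant avoids this step. On the event of Thm. 2 it makes $O(kSB_\star)$ planning updates in $k$ episodes. Counting the one-dimensional concave maximization in $\mathrm{lcb}$ as an operation, its running time is polynomial in $S,A,k,B_\star/c_{\min}$ and the number of steps taken.

### 4.3 Proof Sketch of Thm. 2

We treat $L\in\{S,SA\}$ together and write
$$\varepsilon(x):=\sqrt{V_\star B_\star SA/x}+B_\star SAL/x.$$
The lemmas below hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in App. C.

**Bound on one attempt.** A plausible policy performs well unless it visits poorly sampled pairs.

**Lemma 2.** Consider an attempt of trial $n$ that runs a currently plausible policy and has expected uncertainty $u$. It fails with probability at most $2^{-\kappa-3}+\widetilde O(Su)$. If it starts from $s_0$, then
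$$\mathbb E[\text{cost}]-V_\star\le2(\theta-V_\star)_++R(u),\qquad V_\star-\theta\le R(u),$$
where $R(u)=\widetilde O(\sqrt{V_\star B_\star u}+B_\star Su+B_\star/n)$.

**Bound on one trial.** Let $u_n$ be the expected uncertainty of phase ① of trial $n$. Let $\nu_n$ be the expected number of attempts in phase ② of $\sigma_n$. By (R2), no policy is more than twice as likely in trial $n$ as in an earlier trial of the same round. The earlier trials therefore bound the risk of the current one.

**Lemma 3.** $u_n=\widetilde O(SA/(Lj_n))$ and $\nu_n=\widetilde O(SA/j_n)$.

**Bound on the number of rounds.** Each new round requires a period of cautious testing, so rounds must be few. As in the halving algorithm (Littlestone, 1988), a set of at most $A^S$ policies can be halved only $S\log_2A$ times.

**Lemma 4.** The first $n$ trials span $\widetilde O(L)$ rounds. Consequently,
$$\sum_{n'\le n}1/j_{n'}=\widetilde O(L),\qquad\frac1n\sum_{n'\le n}\varepsilon(Lj_{n'})=\widetilde O(\varepsilon(n)).$$

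**Lemma 5.** In trial $n$, $(\theta-V_\star)_+=\widetilde O(\varepsilon(n))$.

Together with (3), these lemmas bound the gap of $\sigma_n$ by $\widetilde O(\varepsilon(Lj_n)+\varepsilon(n))$. The weight $q_n$ reduces its contribution to $\widetilde O(\varepsilon(n))$, and Lem. 4 gives the same bound for a replay. Lem. 4 also shows that $n$ trials take only $\widetilde O(n)$ episodes. App. F completes the argument.

## 5. Lower Bounds

**Theorem 3.** There is a universal $c>0$ with the following property. Let $B\ge S\ge640$, $A\ge2$ and $\delta\le1/40$. Suppose an algorithm has episode-wise guarantee $F$ at level $\delta$ on every unit-cost SSP with $S$ states, $A$ actions and $B_\star=D=B$. Then:

1. $F(k)\ge cB\sqrt{SA/k}$ for all $k\ge SA$.
2. $\sum_{k\le S^2A}F(k)\ge cBS^2A$.
3. If the algorithm is deterministic and $F$ is nonincreasing with limit $0$, then $F(k)\ge cBS^2A^2/k$ for all $k\ge SA$.

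The algorithm may know $B$. Rescaling the costs gives any value of $B_\star$, with $B_\star/c_{\min}\ge S$.

Consider a guarantee of the form $\alpha/\sqrt k+\beta/k$. Part 1 shows that the leading coefficient of Thm. 2 is optimal. With that coefficient, the first term contributes only $\widetilde O(BS^{3/2}A)$ to the sum in part 2. Hence $\beta=\widetilde\Omega(BS^2A)$ once $S$ dominates the logarithms. Part 2 concerns this coefficient, and does not give a separate lower bound at each $k$.

The hard instance is a combination lock of depth $\Theta(S)$. Each unvisited level might lead to a maze that takes $\Omega(BSA)$ steps to leave. An algorithm with guarantee $F$ can thus enter a new level only with probability about $(F(k)+B)/(BSA)$, and it must do so $\Omega(S)$ times.

## 6. Relaxation of Assumptions

**Dead ends.** Suppose the goal is reachable from $s_0$, and a reset action of positive cost $r$ leads from every state to $s_0$. The problem with this action satisfies Asm. 2 and $B_\star\le V_\star+r$. Thm. 2 applies without a known bound on $V_\star$.

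**Zero costs.** Compare with the best policy that reaches the goal almost surely, and let $T_\star$ be its largest expected hitting time. Run EW-SSP after adding $\eta>0$ to all costs. This standard perturbation increases $V_\star$ and $B_\star$ by at most $\eta T_\star$. The gap is then at most $\eta T_\star$ plus the bound of Thm. 2 for the perturbed problem, which depends on $1/\eta$ only through logarithms.

## 7. Conclusion and Extensions

The minimax rate of online SSP can be attained in every episode, with no prior knowledge of the optimal values. Under this requirement, the additive coefficient $B_\star S^2A$ is both sufficient and necessary. Two questions remain open: *(1)* whether a polynomial-time algorithm can attain this coefficient, and *(2)* whether a deterministic algorithm can match part 3 of Thm. 3.

---

Throughout the appendix, $B:=B_\star$, and $\lesssim$ hides universal constants.

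## A. Proof of Lem. 1

(a) The case $\mu=0$ is immediate. Otherwise, let $e_r$ be the $r$-th elementary symmetric polynomial of the variables $X_l/\mu$. With $\lambda=\mu/(z+\mu)$,
$$\prod_l\frac{z+X_l}{z+\mu}=\sum_{r=0}^me_r\lambda^r(1-\lambda)^{m-r}\le\sum_{r=0}^m e_r\Big/\binom mr.$$
The right side does not depend on $z$ and has mean $m+1$. If $\mathrm{lcb}_\iota>\mu$, the left side exceeds $e^\iota$ for some $z$. Markov's inequality gives the claim.

(b) The identity
$$\frac{z+\mu}{z+X}=1-\frac{X-\mu}{z+\mu}+\frac{(X-\mu)^2}{(z+\mu)(z+X)}$$
shows that the left side has mean at most $e^a$, where $a=\sigma^2/(z(z+\mu))$. By Markov's inequality, with probability at least $1-e^{-\iota}$, the geometric mean of the $z+X_l$ is at least $(z+\mu)e^{-a-\iota/m}$. Now use $e^{-x}\ge1-x$.

(c) Apply the same identity to the empirical distribution, and use that the geometric mean is at least the harmonic mean. ∎

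## B. Proof of Thm. 1

The hypothesis gives $B,SA\le T$. We analyze the procedure run for up to $T$ steps without its cost budget. Set $\gamma:=1/(12h^3)$. Subscripts $t$ on $c$ and $p$ refer to the pair $i_t=(s_t,a_t)$.

**Entropy.** For $W\ge0$ with $\mu=p_iW$, let $\mathrm{Ent}_i(W):=p_i[W\log(W/\mu)-W+\mu]$, which is $0$ if $\mu=0$. We use two bounds:
$$\mathbb V_i(W\wedge x)\le2x\,\mathrm{Ent}_i(W),\qquad p_i(W-x)_+\le\mathrm{Ent}_i(W)\ \text{ if }x\ge2\mu.\tag{5}$$
Indeed, $w\log(w/\mu)-w+\mu=\int_\mu^w\frac{w-y}{y}\,dy$. Restricting the integral to $y\le x$ gives the lower bound $(w\wedge x-\mu\wedge x)^2/(2x)$. The tangent at $w=e\mu$ gives the lower bound $w-(e-1)\mu$.

Define
$$\mathcal H_i(t):=\frac1T+\sum_{I\in\mathcal D(t)}\mathrm{Ent}_i(W_I).$$
For a left interval $I=[t_0,t_1)$, let $x_{i,I}$ be the least $x\in\{2^l/T:l\ge0\}$ with
$$p_i(W_I-x)_+\le\gamma\mathcal H_i(t_1).$$
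Both $W_I$ and $x_{i,I}$ are determined at time $t_1$. For $t\in I^+$ we have $\mathcal D(t_1)\subseteq\mathcal D(t)$, so $\mathcal H_i(t_1)\le\mathcal H_i(t)$.

**Step 1: confidence statements.** Given the history at time $t_1$, the subsequent next states of pair $i$ are i.i.d. For each $i$, $I$ and sample size $m\le T$, apply Lem. 1(a) to $W_I$. Also apply Lem. 1(b) to $W_I\wedge x_{i,I}$ with $z=x_{i,I}/\gamma$. The total failure probability is at most $SAT^2(T+2)e^{-\iota}\le1/4$.

Let $\tau$ be the first time $t$ at which $s_t=\bar s$, or $t=T$, or one of these statements fails on the available data. All sums over time below are restricted to $t<\tau$, and we freeze $V_t$ after $\tau$.

For $t<\tau$ we have $Q_t(a)\le c_{s_t,a}+p_{s_t,a}V_t$. By induction, every $V_t$ is a subsolution, and so $V_t\le B$. Set
$$\ell_t:=c_t+p_tV_t-Q_t(a_t)\ge0,\qquad r_t:=V_{t+1}(s_t)-V_t(s_t),\qquad d_t:=\ell_t+2r_t.$$
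Then $\sum_tr_t\le SB$ and
$$c_t+p_tV_{t+1}\le V_t(s_t)+d_t.\tag{6}$$
Since $V_0=0$, telescoping gives $\mathbb E\sum_tc_t\le\mathbb E\sum_td_t$.

Let $m_{t,I}$ be the sample size used for $I$ in $Q_t(a_t)$. The confidence statements, the monotonicity of $\mathrm{lcb}$ and (5) give
$$\ell_t\le(h+2)\gamma\,\mathcal H_{i_t}(t)+\sum_{I\in\mathcal D(t)}\frac{4\iota\,x_{i_t,I}}{\gamma\,m_{t,I}^+}.\tag{7}$$

**Step 2: the total entropy.** Fix a left interval $I=[t_0,t_1)$. For $t\in I^+$, let $g_t:=c_t+p_tV_{t_1}-V_{t_1}(s_t)\ge0$. By (6),
$$p_t(V_{t+1}-V_{t_1})\le(V_t-V_{t_1})(s_t)+d_t-g_t.$$
The process $(V_t-V_{t_1})(s_t)$ starts at zero and stays nonnegative. Hence $\mathbb E\sum_{t\in I^+}g_t\le\mathbb E\sum_{t\in I^+}d_t$. Since $V_{t_0}$ is a subsolution, we also have $p_tW_I\le W_I(s_t)+g_t$.

The function $f(y):=y\log(eB/y)$ is concave and nondecreasing on $[0,B]$, with $f(0)=0$. It is therefore subadditive. Its tangent at $1/T$ gives $f(y)\le2hy+1/T$. It follows that
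$$\mathrm{Ent}_{i_t}(W_I)=f(p_tW_I)-p_tf(W_I)\le f(W_I(s_t))-p_tf(W_I)+2hg_t+1/T.$$
We sum over $I^+$ and bound the initial term using $W_I\le\sum_{t\in I}r_t$. This gives
$$\mathbb E\sum_{t\in I^+}\mathrm{Ent}_{i_t}(W_I)\le2h\,\mathbb E\sum_{t\in I\cup I^+}d_t+2|I|/T.$$
For each of the $h$ lengths, the sets $I\cup I^+$ partition $[0,T)$. Thus
$$\mathbb E\sum_t\mathcal H_{i_t}(t)\le2h^2\,\mathbb E\sum_td_t+h+1.\tag{8}$$

**Step 3: the total of the truncation levels.** We claim that, for each pair $i$ and on every trajectory,
$$\sum_Ix_{i,I}\lesssim h^4B/\gamma.\tag{9}$$
Fix a grid value $x$, and call a left interval *large* if $x_{i,I}>x$. This requires $x<B$, which leaves at most $2h$ grid values.

Call a dyadic interval $R$ *light* if $p_iW_R\le x/2$. Subintervals of light intervals are light. At each length, at most $2B/x$ intervals are not light. A maximal light interval is the root or a child of one of these. So there are $O(hB/x)$ intervals that are either not light or maximal light.

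Fix a maximal light interval $R$ and a smaller dyadic length. Let $I_1,I_2,\dots$ be the consecutive subintervals of $R$ of that length, and let $y_l:=p_i(W_{I_l}-x)_+$. Suppose $I_l=[t_0,t_1)$ is a left interval. The members of $\mathcal D(t_1)$ inside $R$ are light and partition $I_1\cup\dots\cup I_l$, and each is a union of some of these subintervals. By (5) and the superadditivity of $w\mapsto(w-x)_+$,
$$\mathcal H_i(t_1)\ge1/T+y_1+\dots+y_l.$$
If $I_l$ is large, then $y_l>\gamma\mathcal H_i(t_1)$, so the right side grows by a factor of at least $1+\gamma$ at index $l$. It stays in $[1/T,B+1]$, so this happens $O(h/\gamma)$ times.

Summing over lengths and over $R$, the number of large intervals is $O(h^3B/(\gamma x))$. Finally, $x_{i,I}$ equals $1/T$ plus the sum of the grid values below it, and there are fewer than $T$ left intervals. This proves (9).

**Step 4: conclusion.** For fixed $(i,I)$, the factors $1/m_{t,I}^+$ sum to $O(h)$. Combining (7), (8) and (9),
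$$\mathbb E\sum_td_t\le\tfrac12\,\mathbb E\sum_td_t+O(h^6BSA/\gamma^2).$$
Hence $\mathbb E\sum_tc_t=O(h^{12}BSA)$, which is at most $T/4$ for $C$ large enough. With probability at least $1/2$, no confidence statement fails and $\sum_tc_t<T$. Each step costs at least $1$, so on this event $\tau<T$ and the goal is reached within the budget. ∎

## C. The Event $\mathcal E$

We define $\mathcal E$ as the intersection of three events, each of which fails with probability at most $\delta/4$.

**Transitions.** Let $\hat p$ be the empirical distribution of the first $m$ recorded next states of pair $i$. For all $i$, all powers of two $m$ and all states $y$, we require
$$\mathrm{lcb}_{\iota_m}\big(V^\star(Y_{i,1}),\dots,V^\star(Y_{i,m})\big)\le p_iV^\star,\tag{10}$$
$$|(\hat p-p_i)V^\star|\le\sqrt{\frac{2\mathbb V_i(V^\star)\iota_m}{m}}+\frac{B\iota_m}m,\qquad|\hat p(y)-p_i(y)|\le\sqrt{\frac{2p_i(y)\iota_m}m}+\frac{\iota_m}m.\tag{11}$$
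By Lem. 1(a) and Bernstein's inequality, the failure probability is at most $\sum_{i,m}8Sme^{-\iota_m}\le\delta/4$.

By (10) and monotonicity, $\underline v\le V^\star$ at all times, so $b\le2B$. Through trial $n$, every count is at most $n(SA+1)H$. All relevant $\iota_m$ are therefore bounded by some $\iota=\widetilde O(1)$.

**Sums.** Let $Z_t\in[0,1]$ be an adapted sequence with conditional means $\bar Z_t$. Both $\exp\sum(\bar Z_t/2-Z_t)$ and $\exp\sum(Z_t/8-9\bar Z_t/64)$ are supermartingales. By Ville's inequality and a union bound over $t_1$, with probability at least $1-\delta/12$, every interval $[t_1,t_2]$ satisfies
$$\sum\bar Z_t\le2\sum Z_t+2\lambda,\qquad\sum Z_t\le\tfrac98\sum\bar Z_t+8\lambda,\qquad\lambda:=\log(48t_1^2/\delta).\tag{12}$$
We require (12) for three sequences. Two are indexed by the attempts made in trials: the uncertainty and the indicator of failure. For these we condition on the history before the policy of the attempt is drawn. The third is indexed by trials, and is the number of attempts in phase ② divided by $SA$.

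**Waiting times.** For all $n$, we require that trial $n$ occur within $\lceil\log(8n^2/\delta)/q_n\rceil$ episodes after trial $n-1$. For a given $n$, this fails with probability at most $\delta/(8n^2)$.

## D. Proof of Lem. 2

We condition on data satisfying (10) and (11). Expectations are over the true transitions of the attempt. Let $v$ be a witness, and set $X:=v-V^\star$ and $\beta_i:=\iota/N_i^+$. The split of $v$ into $V^\star$ and $X$, and the use of sums of variances, follow Azar et al. (2017), Zhang et al. (2021) and Tarbouriech et al. (2021).

**Step 1: the one-step error.** We show that
$$p_iv-\underline p_iv\lesssim\sqrt{S\beta_i\mathbb V_i(v)}+bS\beta_i,\tag{13}$$
$$p_iv-\underline p_iv\lesssim\sqrt{\beta_i\mathbb V_i(v)}+\sqrt{S\beta_i\mathbb V_i(X)}+BS\beta_i.\tag{14}$$
Both are immediate if $N_i=0$. Otherwise, take the largest power of two $m\le N_i$. Centering $f$ and applying Cauchy–Schwarz to (11) gives, for every $f$,
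$$|(\hat p-p_i)f|\lesssim\sqrt{S\beta_i\mathbb V_i(f)}+S\beta_i\|f\|_\infty.$$
Also $\hat p\le2p_i+2\iota_m/m$, so the empirical variance of $v$ satisfies $\hat\sigma^2\lesssim\mathbb V_i(v)+b^2S\beta_i$. Lem. 1(c) with $z=b+\hat\sigma\sqrt{m/\iota_m}$ then gives
$$\hat pv-\underline p_iv\lesssim\sqrt{\beta_i\mathbb V_i(v)}+bS\beta_i.$$
Taking $f=v$ proves (13). For (14), take $f=X$, apply the first part of (11) to $V^\star$, and use $\mathbb V_i(V^\star)\le2\mathbb V_i(v)+2\mathbb V_i(X)$.

**Step 2: the probability of failure.** For $i=(s,\pi(s))$, let $\ell_i:=(c_i+p_iv-v(s))_+$. By (4), $\ell_i\le\xi+(p_iv-\underline p_iv)_+$ and $c_i\le2b$.

The function $\phi(y):=2y-y^2/(2b)$ is concave and has derivative in $[1,2]$ on $[0,b]$. Therefore
$$p_i\phi(v)=\phi(p_iv)-\frac{\mathbb V_i(v)}{2b}\le\phi(v(s))+2\ell_i-c_i-\frac{\mathbb V_i(v)}{2b}.$$
We use (13), the AM–GM inequality and $2\xi\le c_i/2$. For a universal $C_1\ge1$, this gives
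$$\frac{c_i}2+\frac{\mathbb V_i(v)}{4b}\le\phi(v(s))-p_i\phi(v)+C_1bS\beta_i.\tag{15}$$

Set $\eta:=1/(2C_1S\iota)$. Let $\tau$ be the first time at which the attempt has ended, or at which the next step would bring $\sum_t1/N_{i_t}^+$ above $\eta$. The second case implies $U\ge\eta$, so it has probability at most $u/\eta$. Sums below run over $t<\tau$. They satisfy $\sum\beta_{i_t}\le\iota\eta$ and $\mathbb E\sum\beta_{i_t}\le\iota u$.

By (15), from any intermediate history the expected remaining cost before $\tau$ is at most $2(3b/2+b/2)=4b$. That cost exceeds $8b$ with probability at most $1/2$. A single step costs at most $2b$, so the cost before $\tau$ reaches $10bl$ with probability at most $2^{-l}$. Taking $l=\kappa+3$ gives
$$\omega:=\mathbb P(s_\tau\ne\bar s)\le2^{-\kappa-3}+u/\eta.\tag{16}$$
This bounds the probability of failure.

**Step 3: the expected cost.** Suppose the attempt starts from $s_0$. Let $d:=X(s_0)\le\theta-V_\star$ and $\Lambda:=\mathbb E\sum\ell_{i_t}$. Summing (15) gives
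$$\mathbb E\sum\mathbb V_{i_t}(v)\lesssim B(V_\star+d_+)+B^2S\iota u.$$
The Bellman equation gives $p_iX\le X(s)+\ell_i$, and $X$ takes values in $[-B,2B]$. On this interval, $\psi(y):=4By-y^2$ has derivative in $[0,6B]$ and satisfies $\psi\ge-5B^2$. Thus
$$\mathbb V_i(X)=\psi(p_iX)-p_i\psi(X)\le\psi(X(s))-p_i\psi(X)+6B\ell_i.$$
Since $\psi(X(\bar s))=0$, summing gives
$$\mathbb E\sum\mathbb V_{i_t}(X)\le4Bd_++5B^2\omega+6B\Lambda.$$
Now sum (14), apply Cauchy–Schwarz, and use $\mathbb E\tau\le4b$:
$$\Lambda\lesssim B\xi+\sqrt{V_\star B\iota u}+\sqrt{BS\iota u\,(d_++B\omega+\Lambda)}+BS\iota u.$$
By AM–GM,
$$\Lambda\le d_++O\big(\sqrt{V_\star B\iota u}+BS\iota u+B\omega+B\xi\big).\tag{17}$$
Telescoping with $V^\star$ and with $v$ gives
$$V_\star-B\omega\le\mathbb E\sum c_{i_t}\le V_\star+d+\Lambda.$$
The rest of the attempt has expected cost at most $(H+2b)\omega$. With (16) and (17), the right inequality proves the cost bound. The two inequalities together give $V_\star-\theta\le-d\le\Lambda+B\omega$. If $d<0$, then (17) bounds this by $R(u)$. If $d\ge0$, then $V_\star-\theta\le0$. ∎

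## E. Proof of Lem. 3, 4 and 5

*Proof of Lem. 3.* The case $j_n=1$ follows from $u_n\le1\le SA/L$ and $\nu_n\le SA$. Otherwise, let $\mathcal T$ be the set of the $j_n-1$ earlier trials in the round.

For $n'\in\mathcal T$, the set $\mathcal P$ of trial $n$ is contained in that of trial $n'$ and has at least half its size. Given the policy of phase ①, phases ① and ② have the same law in both trials, because $\mathcal P_0$ and $H$ are unchanged. The uncertainty of a fixed trajectory does not increase with the counts. Hence
$$u_n\le2u_{n'},\qquad\nu_n\le2\nu_{n'}.\tag{18}$$
Since (R3) has not been triggered, the attempts of $\mathcal T$ have total uncertainty below $SA/L$. By (12), their conditional means $\bar U$ sum to $\widetilde O(SA/L)$. With (18), this bounds $u_n$.

Let $J$ be the number of phase-② attempts in $\mathcal T$. Each follows a failed attempt. Throughout $\mathcal T$, at least half of $\mathcal P_0$ was plausible, because plausibility is monotone and (R2) has not been triggered. By Lem. 2, the conditional probability of failure is at most $2^{-\kappa-3}+\widetilde O(S)\bar U$ in phase ①, and at most $5/8+\widetilde O(S)\bar U$ in phase ②. As $|\mathcal T|\le2^\kappa$, (12) gives
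$$J\le\tfrac98\Big(\tfrac18+\tfrac58J+\widetilde O(S^2A/L)\Big)+\widetilde O(1).$$
Since $L\ge S$, we get $J=\widetilde O(SA)$. Applying (12) to the third sequence yields $\sum_{n'\in\mathcal T}\nu_{n'}=\widetilde O(SA)$, and (18) concludes. ∎

*Proof of Lem. 4.* There are $O(\log 2n)$ epochs, and $b$ changes $O(\log2B)$ times. Within an epoch, $\theta$ is nondecreasing and takes $O(\log(2Bn))$ values. So (R1) opens $\widetilde O(1)$ rounds.

While the triple is fixed, $\mathcal P$ shrinks and is nonempty before each trial. So (R2) opens at most $S\log_2A$ rounds per triple. In the variant, it opens $\widetilde O(SA)$ rounds in total.

An attempt that visits a pair $m$ times, starting from count $N$, receives from that pair an uncertainty of at most
$$\min\{1,m/N^+\}\le3\log\frac{1+N+m}{1+N}.$$
The total uncertainty telescopes to $\widetilde O(SA)$, so (R3) opens $\widetilde O(L)$ rounds.

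Each round contributes $O(\log2n)$ to $\sum1/j_{n'}$. By Cauchy–Schwarz, $\sum_{n'\le n}j_{n'}^{-1/2}=\widetilde O(\sqrt{Ln})$. Substituting both bounds in $\varepsilon$ gives the last claim. ∎

*Proof of Lem. 5.* Average Lem. 2 over the policy of phase ①, using the concavity of $R$. By Lem. 3 and $L\ge S$, the threshold $\theta_n$ of trial $n$ satisfies
$$V_\star-\theta_n\le R(u_n)=\widetilde O(\varepsilon(Lj_n)).\tag{19}$$
Let $d_\kappa:=V_\star-w_\kappa\in[0,B]$. During epoch $\kappa$ we have $\underline v(s_0)\le w_{\kappa+1}$. The definition of the threshold therefore gives
$$\theta_n-V_\star\le2^{-\kappa}+\tfrac12d_\kappa-\tfrac32d_{\kappa+1}.\tag{20}$$
Add (19) and (20), and average over the epoch using Lem. 4. This gives $d_{\kappa+1}\le d_\kappa/3+\widetilde O(\varepsilon(2^\kappa))$. Since $\varepsilon(x)\le2\varepsilon(2x)$ and $d_0\le\varepsilon(1)$, unrolling gives $d_\kappa=\widetilde O(\varepsilon(2^\kappa))$. Substituting in (20) proves the claim. ∎

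## F. Proof of Thm. 2 and Cor. 1

*Proof of Thm. 2.* We work on $\mathcal E$. By Lem. 2, Lem. 5 and (19), the expected cost of phase ① of $\sigma_n$ is at most $V_\star+\widetilde O(\varepsilon(Lj_n)+\varepsilon(n))$.

Each attempt in phase ② costs at most $H+2b=\widetilde O(B)$. Phase ③ is entered only after $SA$ such attempts, hence with probability at most $\nu_n/(SA)$. By (3) and Lem. 3, these two phases have expected cost $\widetilde O(B\nu_n)=\widetilde O(\varepsilon(Lj_n))$.

Suppose that trial $n$ is the next trial at the start of episode $k$. The function $\varepsilon(x)$ is decreasing and $x\varepsilon(x)$ is increasing, so $q_n\varepsilon(Lj_n)\le\varepsilon(n)$. By Lem. 4,
$$\Delta_k=\widetilde O\Big(q_n\varepsilon(Lj_n)+\varepsilon(n)+\frac1{n-1}\sum_{n'<n}\big(\varepsilon(Lj_{n'})+\varepsilon(n')\big)\Big)=\widetilde O(\varepsilon(n)),$$
where the sum is absent if $n=1$. The bound on waiting times and Lem. 4 give
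$$k\le\widetilde O(1)\sum_{n'\le n}\Big(1+\frac n{Lj_{n'}}\Big)=\widetilde O(n).$$
Hence $\Delta_k=\widetilde O(\varepsilon(k))$. Taking $L=S$ and $L=SA$ gives the two statements. ∎

*Proof of Cor. 1.* Let $C_k'$ be the cost of phase ① in episode $k$, and $J_k$ the number of attempts in phase ②. The preceding proof shows that, on $\mathcal E$,
$$\mathbb E[C'_k\mid\mathcal F_{k-1}]\le V_\star+\widetilde O(\varepsilon(k)),\qquad B\,\mathbb E[J_k\mid\mathcal F_{k-1}]=\widetilde O(\varepsilon(k)).$$
On $\mathcal E$, every attempt of episode $k$ costs at most $M_k:=24B(\log_2k+3)$. The conditional variance of $C_k'\wedge M_k$ is at most $M_k\mathbb E[C_k'\mid\mathcal F_{k-1}]$. Freedman's inequality and a union bound over $K$ give, outside an event of probability $\delta/2$,
$$\sum_{k\le K}(C_k'-V_\star)\le\widetilde O\Big(\sum_{k\le K}\varepsilon(k)+\sqrt{V_\star BK}+B\Big).$$
Outside an event of probability $\delta/8$, every call to Escape costs $\widetilde O(BSA)$. Then $C_k-C_k'\le\widetilde O(B)J_k$. Applying (12) to $J_k/(SA)$ bounds the sum of these terms by $\widetilde O(\sum_{k\le K}\varepsilon(k)+BSA)$. Summing $\varepsilon(k)$ with $L=S$ concludes. ∎

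## G. Proof of Thm. 3

All costs equal $1$. Each instance has a state $y$ that reaches the goal with probability $1/B$ and otherwise stays in place, so $V^\star(y)=B$. All other optimal values will be at most $B$. Unused states lead directly to the goal.

**Part 1.** From $s_0$, the agent moves uniformly to one of $S-2$ states. In each of them, one secret action leads to $y$ with probability $1/2-\gamma$, and the others do so with probability $1/2$. The remaining probability goes to the goal. Take $\gamma:=\sqrt{(S-2)A/(200k)}\le1/4$.

Draw the secrets uniformly, fix one of these states, and compare with the instance that has no secret there. The state is visited at most $k/(S-2)$ times in expectation before episode $k$. Each play of the secret action contributes at most $4\gamma^2$ to the Kullback–Leibler divergence. By Pinsker's and Jensen's inequalities, the probability of playing the secret in episode $k$, given a visit to that state, is at most
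$$\frac1A+\sqrt{\frac{2\gamma^2k}{(S-2)A}}\le0.6.$$
So, for some choice of secrets, a secret action is played in episode $k$ with probability at most $0.6$. By Markov's inequality, with probability at least $1/4$ its conditional probability given $\mathcal F_{k-1}$ is at most $0.8$. On that event, $\Delta_k\ge\gamma B/5$. As $\delta<1/4$, we obtain $F(k)\ge\gamma B/5$.

**The lock and the maze.** Let $n:=\lfloor S/20\rfloor\ge32$. In the *lock instance*, $s_0$ leads to $x_1$ with probability $q$, and to the goal otherwise. At $x_l$ with $l<n$, one secret action leads to $x_{l+1}$ and all others lead to $y$. The state $x_n$ leads to the goal. Thus $V_\star=1+qn$.

In the instance *trapped at level $l$*, all actions at $x_l$ lead instead to a maze of $n$ states arranged in a cycle. In the maze, the first action advances along the cycle and the others stay in place. One secret pair among the $n(A-1)$ staying pairs reaches the goal with probability $2/B$. Optimal values in the maze are at most $n+B/2$, so $B_\star=B$ and $V_\star\le1+qB$.

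Set $M:=Bn(A-1)/16\ge2B$. In the lock instance, let $P_{k,l}$ be the conditional probability, given $\mathcal F_{k-1}$, of visiting $x_l$ in episode $k$. Let $\mathcal W_l$ be the event that, for some $k$, the state $x_l$ is unvisited before episode $k$ and $P_{k,l}M-qB>F(k)$. We claim that, for every lock,
$$\mathbb P(\mathcal W_l)\le2\delta.\tag{21}$$

The lock instance and the instances trapped at level $l$ agree until $x_l$ is visited. Fix a history at the first $k$ that witnesses $\mathcal W_l$, and condition on a visit to $x_l$ in that episode. Couple the subsequent run with a run in a maze that has no exit. For a uniform maze secret, the probability of leaving within $t=\lfloor Bn(A-1)/8\rfloor$ steps is at most $2t/(Bn(A-1))\le1/4$.

For at least half of the maze secrets, this probability is therefore at most $1/2$, and the expected cost in the maze is at least $M$. For those secrets, $\Delta_k\ge P_{k,l}M-qB>F(k)$. Averaged over maze secrets, the guarantee fails with probability at least $\mathbb P(\mathcal W_l)/2$. This proves (21).

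**Part 2.** Take $q=1$ and $K:=\lfloor Mn/(40B)\rfloor$, so that $K=\Theta(S^2A)$ and $1\le K\le S^2A$. Suppose, for contradiction, that $\sum_{k\le K}F(k)<BK/10$. Draw the lock secrets uniformly.

Call a level *opening* if it is the first new level visited in some episode $k\le K$. The lowest unvisited level $l$ is determined before each episode. We split the episodes according to whether $P_{k,l}\le(F(k)+B)/M$. By (21), the expected number of opening levels is at most
$$\sum_{k\le K}\frac{F(k)+B}M+2\delta n\le\frac n{10}.$$
If a visited level $l$ is not opening, then the first action ever tried at $x_{l-1}$ was the secret. The expected number of such levels is at most $n/A\le n/2$. Visiting $x_n$ requires visiting all $n$ levels, so this happens within $K$ episodes with probability at most $0.6$.

Fix a lock for which this holds, and an episode $k\le K$ with $F(k)<B/10$. With probability at least $1/4$, we have $P_{k,n}\le0.8$. The episode then passes through $y$ with conditional probability at least $1/5$, so $\Delta_k\ge B/5-n>B/10$. This contradicts the guarantee.

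**Part 3.** Take $q:=(n-1)A/(30k)\le1$, and draw the lock secrets uniformly. Call a level $l<n$ *easy* if its secret is among the first $\lfloor A/2\rfloor$ distinct actions tried there. This has probability at most $1/2$. Passing any other level requires at least $\lfloor A/2\rfloor\ge A/3$ wrong actions, and each uses up an episode that entered the lock. So $x_n$ is visited within $k$ episodes with probability at most
$$\frac12+\frac{3qk}{A(n-1)}=0.6.$$
Fix a lock for which this holds.

For a deterministic algorithm, the path through the lock in episode $k'$ is determined by $\mathcal F_{k'-1}$, given entry. Hence $P_{k',n}\in\{0,q\}$. If $x_n$ is never visited, then almost surely infinitely many episodes have $P_{k',n}=0$, and thus gap at least $q(B-n)$. Since $F\to0$, this has probability at most $\delta$.

With probability at least $0.4-\delta>2\delta$, the first visit to $x_n$ therefore occurs in an episode $k'>k$, in which $P_{k',n}=q$. If $F(k)<q(M-B)$, this event is contained in $\mathcal W_n$, contradicting (21). Hence
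$$F(k)\ge qM/2=\Omega(BS^2A^2/k).\qquad∎$$
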